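# Optimal Accuracy of the Graphon Mean Field Approximation on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely $N$ particles with Markovian pairwise interactions on an unweighted graph can follow a graphon mean field approximation over a bounded time interval. The graph has maximum degree $O(d)$, where $1\le d\le N$, and must serve $M$ prescribed initial conditions. The state space is finite, and the rates are bounded and Lipschitz in the particle labels. For every symmetric step graphon we construct a graph whose $L_2$ bias is $O(\sqrt{\min(M,d)}/d)$. We prove a matching lower bound for the worst choice of initial conditions, once $M$ and $d$ exceed a constant. It holds for every model in which some rate depends on the partner's state, uniformly in the labels, provided the edge probabilities $p_{kl}$ given by the graphon satisfy $\sum p_{kl}(1-p_{kl})\asymp dN$. For i.i.d. initial states, a single graph has bias $O(1/d)$ for all models at once. It is sampled with the usual edge probabilities, but with dependent edges. On dense graphs this gives $O(1/N)$, where independent edges can give order $N^{-1/2}$.

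**Key words:** graphon, mean field approximation, bias, lower bound, dependent sampling, discrepancy

## 1. Introduction

A mean field approximation replaces a large Markov chain by a differential equation. For exchangeable particles its justification goes back to Kurtz (1970), and Gast (2017) showed that, for smooth drifts, expected values are off by only $O(1/N)$. When the particles interact through a dense graph, the equation is indexed by a graphon $G$; see, for example, Bayraktar et al. (2023).

Allmeier and Gast (2024) bound the bias of this graphon approximation by a constant times $1/N+\|G^N-G\|_{\rm op}$, where $G^N$ is the interaction graph. They obtain the rate $1/N$ when $G^N$ is a weighted discretization of $G$, and $\sqrt{\log N/N}$ when its edges are drawn independently. They point out that other ways of generating $G^N$ are admissible, and they leave open the case of sublinear degrees.

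The gap between the two rates could be the cost of drawing edges independently, or it could be the cost of using weights in $\{0,1\}$. The operator norm cannot distinguish these explanations, because it is at least of order $N^{-1/2}$ for every unweighted graph when $\iint G(1-G)>0$. We show that the answer depends on how many initial conditions the graph has to serve, and we find the order of that dependence.

### 1.1. Contributions

The target is a step graphon, given by a symmetric matrix $W\in[0,1]^{N\times N}$ with no regularity assumption. A simple graph $A$ represents it with weight $1/d$ on each edge. The dense setting of Allmeier and Gast is $d=N$. The bias is the error in the law of a particle, in quadratic mean over the particles and maximized over $t\le T$. Rates are bounded and Lipschitz in the labels.

Our main result, Theorem 2, states that for a finite state space

$$
\sup_{\mu^1,\dots,\mu^M}\ \min_{A}\ \max_{j\le M}\ \operatorname{bias}(A,\mu^j)\ \asymp\ \frac{\sqrt{\min(M,d)}}{d}. \tag{1}
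$$

Here the $\mu^j$ are product initial laws, and $A$ ranges over simple graphs of maximum degree $O(d)$. The lower bound requires that $M$ and $d$ exceed a constant and that the graphon be nondegenerate. It holds for each individual model in which the partner's state matters, including the SIS epidemic and two-choice load balancing.

The upper bound for $M\le d$ comes from Theorem 1. We keep the edge probabilities of independent sampling and change only the dependence between edges. For i.i.d. initial states the resulting graph has bias $O(1/d)$. It does not depend on the model, the common initial law or the horizon. The constant depends only on the horizon and on a total bound for the rates and their Lipschitz constants, so countable state spaces are allowed.

The reason is that all mean field trajectories on a given graphon, viewed as functions of the particle, have bounded norm in one explicit Hilbert space (Lemma 4). It is then enough to balance each neighborhood in that space.

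Finally, Theorem 3 gives a model for which no choice of weights on $dN$ edges improves on the order $1/d$.

### 1.2. Organization

Section 2 sets up the model, and Section 3 introduces kernel norms and the sampling methods. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6. Four technical lemmas are proved in the appendix.

### 1.3. Related Work

**Accuracy on Graphs.** Allmeier and Gast (2022) prove an $O(1/N)$ bias for dense heterogeneous systems. Keliger and Ráth (2024) show that the $N$-intertwined approximation has error of order $1/d$. Both compare the process with an equation built on the process's own weights, whereas our equation is prescribed and the graph has to reproduce it. For regular graphs, label-independent rates and i.i.d. initial states, the two equations coincide, so the rate $1/d$ was known for constant graphons.

The closest work on the role of the initial condition is Dionigi and Keliger (2025). For averaged quantities on random graphs with independent edges, they distinguish general initial conditions, with error of order $d^{-1/2}$, from fairly homogeneous ones, with error of order $1/d+N^{-1/2}$. We measure the error of individual particles, optimize over the graph, and obtain the whole range (1).

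**Sparsification.** Spectral sparsifiers of accuracy $\delta$ have average degree of order $\delta^{-2}$ (Batson et al. 2012), and can be built by discrepancy methods (Jambulapati et al. 2023). Fitz-Gibbon et al. (2026) design sparsifiers for linear diffusion from random initial conditions and test them on nonlinear oscillators. In these terms, Theorem 1 preserves the one-particle laws of a dense weighted system, started from i.i.d. states, with degree of order $\delta^{-1}$.

**Discrepancy and Kernels.** We use a vector balancing theorem of Kulkarni et al. (2024), which builds on Banaszczyk (2012), together with the digit-by-digit rounding of Lovász et al. (1986). Balancing points in the feature space of a kernel is the idea behind Karnin and Liberty (2019) and Dwivedi and Mackey (2024). Kernels of the form $1/(2-\langle x,y\rangle)$ were used by Shalev-Shwartz et al. (2011) to represent power series. Hadamard matrices are the classical source of discrepancy lower bounds (Spencer 1985).

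## 2. Particle System and Approximation

### 2.1. The Interaction Model

Each particle $k\in[N]$ has a fixed label $u_k\in[0,1]$ and a state $S_k(t)$ in a finite or countable set $\mathcal S$. Let $a$ be a nonnegative matrix with zero diagonal. Particle $k$ jumps from $s$ to $s'\ne s$ at rate

$$
r^{\rm uni}_{ss'}(u_k)+\sum_l a_{kl}\,r^{\rm pair}_{ss'S_l}(u_k,u_l).
$$

The initial states are independent with laws $\mu=(\mu_k)_{k\in[N]}$; deterministic configurations are a special case. We write $X^a_k(t)=e_{S_k(t)}$ for the indicator vector of the state. The model of Allmeier and Gast (2024) has $a=G^N/N$ and $u_k=k/N$.

### 2.2. The Drift

For $z,z'\in\ell_1(\mathcal S)$, set

$$
U_k(z)=\sum_{s\ne s'}z_s\,r^{\rm uni}_{ss'}(u_k)(e_{s'}-e_s),\qquad
V_{kl}(z,z')=\sum_{s\ne s'}\sum_\sigma z_sz'_\sigma\,r^{\rm pair}_{ss'\sigma}(u_k,u_l)(e_{s'}-e_s).
$$

The drift is $F^a_k(x)=U_k(x_k)+\sum_l a_{kl}V_{kl}(x_k,x_l)$.

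### 2.3. The Approximation and Its Bias

Fix a symmetric matrix $W\in[0,1]^{N\times N}$ with zero diagonal, and put $w=W/N$. The graphon mean field approximation is the solution of

$$
\dot x=F^w(x),\qquad x(0)=\mu. \tag{2}
$$

Equivalently, $x_l(t)=\mu_lP_l(t)$, where $\dot P_l=P_lQ_l(t)$ and $P_l(0)=I$. Here $Q_l(t)$ is the generator with off-diagonal entries

$$
Q_l(t)_{ss'}=r^{\rm uni}_{ss'}(u_l)+\frac1N\sum_iW_{li}\sum_\sigma x_{i,\sigma}(t)\,r^{\rm pair}_{ss'\sigma}(u_l,u_i). \tag{3}
$$

The bias of the weights $a$ is

$$
B_T(a,\mu)=\sup_{t\le T}\big\|\mathbb E X^a(t)-x(t)\big\|_2 .
$$

If $a$ is random, the expectation is conditional on $a$.

### 2.4. Notations

We write $|\cdot|$ for the absolute value and for the $\ell_1$ norm on vectors indexed by states. For a family $z=(z_k)_{k\in[N]}$ of scalars or such vectors,

$$
\|z\|_1=\frac1N\sum_k|z_k|,\qquad \|z\|_2^2=\frac1N\sum_k|z_k|^2 .
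$$

The entrywise product of matrices is $\circ$, the positive semidefinite order is $\preceq$, and $\mathbf 1$ is the all-ones vector. Constants $c$ and $C$ may change from line to line and never depend on $N$, $d$ or $M$.

## 3. Kernels and Graph Sampling

### 3.1. Kernel Norms

A *kernel* is a positive semidefinite $N\times N$ matrix with diagonal entries at most $1$. For $f\in\mathbb R^N$, put

$$
\|f\|_K=\inf\{c\ge0: ff^{\mathsf T}\preceq c^2K\}.
$$

This is a norm on the range of $K$ and is infinite elsewhere. We use three standard facts (Aronszajn 1950).

- **(K1)** If $K_{kl}=\langle\phi_k,\phi_l\rangle$ in a Hilbert space, then $\|f\|_K$ is the least norm of a vector $h$ with $f_l=\langle h,\phi_l\rangle$ for all $l$.
- **(K2)** If $K\succeq cK'$, then $\|f\|_K\le c^{-1/2}\|f\|_{K'}$.
- **(K3)** $\|fg\|_{K\circ K'}\le\|f\|_K\|g\|_{K'}$, where $fg$ is the entrywise product.

For a family $\mu$ of probability vectors, we set $\|\mu\|_K=\sum_s\|\mu_{\cdot,s}\|_K$. Note that $\|\mu\|_K\ge\|\mathbf 1\|_K\ge1$.

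### 3.2. Generation of an Unweighted Graph

Fix $d\in[1,N]$ and put $p=dW/N$. A *sampling* is a random simple graph whose adjacency matrix $A$ satisfies $\mathbb P(A_{kl}=1)=p_{kl}$. The lower bounds involve

$$
\kappa=\frac1{dN}\sum_{k,l}p_{kl}(1-p_{kl})\in[0,1].
$$

For any simple graph $A$ and $\theta\in[0,2]$, define

$$
D=A-p,\qquad (D_\theta)_{kl}=D_{kl}\,\mathbb 1_{\{u_k+u_l\le\theta\}},\qquad
\Delta_k(f)=|(Df)_k|+\int_0^2|(D_\theta f)_k|\,d\theta .
$$

The truncated matrices $D_\theta$ are needed because the rates depend on the labels.

For a real random variable $Y$, let $\|Y\|_{\psi_2}=\inf\{c>0:\mathbb E e^{Y^2/c^2}\le2\}$. This is a norm.

**Lemma 1 (Theorem 1 of Kulkarni et al. 2024).** *Let $v_1,\dots,v_n$ be vectors of Euclidean norm at most $1$. There are random signs $\varepsilon_1,\dots,\varepsilon_n$ such that $\|\langle\sum_{i\le j}\varepsilon_iv_i,z\rangle\|_{\psi_2}\le10$ for every $j\le n$ and every unit vector $z$.*

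**Lemma 2 (Balanced Sampling).** *For every kernel $K$ there is a sampling such that, with probability at least $1-e^{-N}$,*

$$
\|\Delta(f)\|_2\le255\,\|f\|_K\qquad\text{for all }f\in\mathbb R^N .
$$

We also need a routine estimate for independent edges.

**Lemma 3 (Independent Sampling).** *If the edges are independent, then $\mathbb E\sup_{f\in[-1,1]^N}\|\Delta(f)\|_2^2\le Cd$, with an absolute constant $C$.*

Lemmas 2 and 3 are proved in Appendices A.1 and A.2.

## 4. Main Results

### 4.1. Assumptions

- **(A1)** There are numbers $\bar r_{ss'}$ with $\sum_{s'\ne s}\bar r_{ss'}\le R$ for every $s$, such that $r^{\rm uni}_{ss'}$ and every $r^{\rm pair}_{ss'\sigma}$ take values in $[0,\bar r_{ss'}]$ and are $\bar r_{ss'}$-Lipschitz in each label.
- **(A2)** The state space has a finite size $q$.
- **(A3)** There are states $s_0$, $s_1$ and $s_2\ne s_0$, and a number $\gamma>0$, such that $|r^{\rm pair}_{s_0s_2s_1}(u,v)-r^{\rm pair}_{s_0s_2s_0}(u,v)|\ge\gamma$ for all $u,v\in[0,1]$.

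Assumption (A1) covers the finite-state, piecewise Lipschitz rates of Allmeier and Gast (2024). If there are $b$ pieces and $k/N$ lies in piece number $b_k$, take $u_k=(k/N+b_k-1)/b$. Different pieces are then at distance at least $1/b$. The rates are therefore Lipschitz in the new labels and extend to the whole interval.

Assumption (A3) is used only for lower bounds. For label-independent rates, it fails only when no rate depends on the partner's state. In that case the particles evolve independently.

### 4.2. Accuracy under Balanced Sampling

The kernel $K_0$ below describes the initial conditions that the graph should serve.

**Theorem 1 (One Graph for All Models).** *Fix $W$, $d$, the labels and a kernel $K_0$. There is a sampling $A$ for which the following holds with probability at least $1-e^{-N}$. For every model satisfying (A1), every $T$ and every product initial law $\mu$,*

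$$
B_T(A/d,\mu)\le C\,\frac{\|\mu\|_{K_0}}{d},
$$

*where $C$ depends only on $R$ and $T$.*

For $K_0=\mathbf 1\mathbf 1^{\mathsf T}$, every i.i.d. initial law has $\|\mu\|_{K_0}=1$, so its bias is at most $C/d$.

A bound in terms of the operator norm cannot give this rate. For $d=N$, every simple graph has $|D_{kl}|\ge p_{kl}(1-p_{kl})$. The Frobenius norm of $D$ is thus at least $\kappa N$, and the operator norm of $D/N$ is at least $\kappa/\sqrt N$.

### 4.3. Optimal Accuracy for $M$ Initial Conditions

**Theorem 2 (Optimal Trade-off).** *Assume (A1) and (A2), and let $M\ge1$ and $T>0$.*

*(i) For any product initial laws $\mu^1,\dots,\mu^M$, there is a simple graph $A$ of maximum degree at most $2d$ such that*

$$
\max_jB_T(A/d,\mu^j)\le Cq\,\frac{\sqrt{\min(M,d)}}{d}.
$$

*The graph does not depend on the rates or on $T$, and $C$ depends only on $R$ and $T$. There is also such a graph whose bias is at most $Cq/\sqrt d$ for every product initial law.*

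*(ii) Assume also (A3), and let $\Lambda\ge2$. There are $M$ deterministic initial configurations $\mu^j$ such that every simple graph $A$ of maximum degree at most $\Lambda d$ satisfies*

$$
\max_jB_T(A/d,\mu^j)\ge\frac{c\,\kappa^{5/2}\sqrt{\min(M,d)}-C'}{d}.
$$

*The constants $c,C'>0$ depend only on $q,R,\gamma,\Lambda$ and $T$.*

In (ii), the graph may be chosen with full knowledge of the model and of the configurations. When $\kappa$ is bounded away from zero, the two parts give (1).

### 4.4. Case Specific Bounds

#### 4.4.1. Case 1: Dense Graphs

Let $G$ be a symmetric Lipschitz graphon, and take $u_k=k/N$ and $d=N$. For a simple graph $G^N$ and an initial configuration $X$, let $\mathcal E(G^N,X)$ be the error studied by Allmeier and Gast (2024), maximized over $t\le T$. This is the $L_2(0,1]$ distance between the step function of expected states and the solution $x^G$ of the graphon equation.

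**Corollary 1.** *Assume (A1)–(A3) and $\iint G(1-G)>0$, and fix $T>0$. There are constants $c,C,M_0>0$ such that*

$$
c\,\frac{\sqrt{\min(M,N)}}{N}\le\max_{X^1,\dots,X^M}\ \min_{G^N}\ \max_j\ \mathcal E(G^N,X^j)\le C\,\frac{\sqrt{\min(M,N)}}{N},
$$

*where the minimum is over all simple graphs. The upper bound holds for all $M$ and $N$, and the lower bound for $M,N\ge M_0$.*

Thus a bound that is uniform over initial configurations can improve on $\sqrt{\log N/N}$ only by the logarithm, however the unweighted graph is generated. For one prescribed configuration, an unweighted graph attains the rate $1/N$ of the weighted discretization.

#### 4.4.2. Case 2: One Initial Condition

The *sensor model* has state space $\{0,1\}^3$, read as one flag and two sensors. The flag turns on at unilateral rate $1$. Each sensor turns on at pair rate $1$ when the partner's flag is on. Nothing turns off. This model satisfies (A1)–(A3).

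**Theorem 3 (Limits of Weights and of Independence).** *Consider the sensor model, and put $\bar g=N^{-2}\sum_{k,l}W_{kl}$.*

*(i) Start with everything off. Every weight matrix $a$ with at most $d'N$ nonzero entries, where $d'\ge1$, has $B_1(a,\mu)\ge\bar g^2/(400d')$.*

*(ii) Start with all flags on and all sensors off. Independent sampling has $\mathbb E\,B_1(A/d,\mu)^2\ge\kappa/(30d)$.*

Since $\bar g\ge\kappa$, part (i) extends (1) to all $M,d\ge1$ for this model and $T\ge1$. Part (ii) shows that the dependence between edges in Theorem 1 is necessary.

## 5. Examples

### 5.1. Load Balancing

Each particle is a queue served at a constant rate. Jobs arrive on each edge $\{k,l\}$ at rate $\lambda(u_k,u_l)/d$ and join the shorter of the two queues, with ties broken at random. Here $\lambda$ is positive, symmetric and Lipschitz. This includes the JSQ(2) example of Allmeier and Gast (2024), with graphon degrees in place of realized degrees in the normalization. Below the buffer limit, the pair rates are

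$$
r^{\rm pair}_{s,s+1,\sigma}=\lambda\cdot\big(\mathbb 1_{\{\sigma>s\}}+\tfrac12\mathbb 1_{\{\sigma=s\}}\big).
$$

Assumption (A1) holds with $R$ independent of the buffer size. From the empty state, Theorem 1 therefore gives bias $O(1/d)$, even for infinite buffers. For finite buffers, (A3) holds with $s_0=0$, $s_1=s_2=1$ and $\gamma=\min\lambda/2$, so both parts of Theorem 2 apply.

### 5.2. Epidemics with Unknown Seeds

The SIS model satisfies (A1)–(A3), so Theorem 2 describes its worst families of initial conditions. Structured families can be much easier. Take $K_0=\frac12(\mathbf 1\mathbf 1^{\mathsf T}+I)$. By (K2), a configuration with $n$ infected particles has $\|\mu\|_{K_0}\le\sqrt2(1+2\sqrt n)$. One graph therefore has bias $O((1+\sqrt n)/d)$ for all $\binom Nn$ choices of seeds.

## 6. Proofs

### 6.1. Proof of Theorem 1

By (A1), $|U_k(z)|\le2R|z|$ and $|V_{kl}(z,z')|\le2R|z||z'|$. Let $a$ be symmetric with row sums at most $\Lambda$. For families $z,z'$ of probability vectors,

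$$
|F^a_k(z)-F^a_k(z')|\le2R(1+\Lambda)|z_k-z_k'|+2R\sum_la_{kl}|z_l-z_l'|. \tag{4}
$$

The matrix $a$ has norm at most $\Lambda$ on $\ell_1$ and on $\ell_2$. Hence $F^a$ is $2R(1+2\Lambda)$-Lipschitz on such families, for both $\|\cdot\|_1$ and $\|\cdot\|_2$.

We first identify the space that contains the trajectories. Define

$$
\Gamma_{kl}=\frac14\big(1+\min(u_k,u_l)\big)\Big(1+\frac1N\sum_iW_{ki}W_{li}\Big),\qquad
K_{kl}=\frac{(K_0)_{kl}}{2-\Gamma_{kl}}. \tag{5}
$$

Neither matrix depends on the rates.

**Lemma 4 (Trajectories Have Bounded Kernel Norm).** *The matrices $\Gamma$ and $K$ are kernels. Under (A1), the solution of (2) satisfies*

$$
\|x(t)\|_K\le\sqrt2\,e^{12Rt}\,\|\mu\|_{K_0}.
$$

*Proof.* In $H=\mathbb R\oplus L_2[0,1]$, let $b_l=(1,\mathbb 1_{[0,u_l]})$. Then $\Gamma$ is the Gram matrix of the vectors

$$
\phi_l=\tfrac12\big(b_l,\ N^{-1/2}W_{l1}b_l,\ \dots,\ N^{-1/2}W_{lN}b_l\big)\in H^{N+1},
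$$

which have norm at most $1$. Expanding the denominator in (5) gives

$$
K=\sum_{n\ge0}2^{-n-1}K_0\circ\Gamma^{\circ n}. \tag{6}
$$

By the Schur product theorem, $K$ is a kernel.

Suppose $g$ is bounded by $L$ and $L$-Lipschitz. Then $g(u_l)=\langle\hat g,b_l\rangle$, where $\hat g=(g(0),g')$ has squared norm at most $2L^2$. For $s\ne s'$, equation (3) has the form

$$
Q_l(t)_{ss'}=g_0(u_l)+\frac1N\sum_iW_{li}\,g_i(u_l),
$$

where $g_0,\dots,g_N$ are such functions with $L=\bar r_{ss'}$. This equals $\langle h,\phi_l\rangle$ for $h=2(\hat g_0,N^{-1/2}\hat g_1,\dots,N^{-1/2}\hat g_N)$, whose norm is at most $4\bar r_{ss'}$. The diagonal entry of a generator is minus the sum of the others in its row. So (K1) gives, for every $s$,

$$
\sum_{s'}\|Q_\cdot(t)_{ss'}\|_\Gamma\le8R. \tag{7}
$$

The generators are bounded, so

$$
x_l(t)=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<t}\mu_lQ_l(t_1)\cdots Q_l(t_n)\,dt_1\cdots dt_n .
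$$

Expand the matrix product over the intermediate states, and view each coordinate of the integrand as a function of $l$. By (K3) and (7), the norms of these coordinates for $K_0\circ\Gamma^{\circ n}$ sum to at most $(8R)^n\|\mu\|_{K_0}$. By (6) and (K2), passing to the norm for $K$ costs a factor $2^{(n+1)/2}$. Therefore

$$
\|x(t)\|_K\le\sum_{n\ge0}2^{(n+1)/2}\frac{(8Rt)^n}{n!}\|\mu\|_{K_0}\le\sqrt2\,e^{12Rt}\|\mu\|_{K_0}.\qquad\blacksquare
$$

For a simple graph $A$ with weights $a=A/d$, define the *residual*

$$
\rho_k(t)=F^a_k(x(t))-F^w_k(x(t))=\frac1d\sum_lD_{kl}V_{kl}\big(x_k(t),x_l(t)\big).
$$

The next two lemmas relate it to the bias. They are proved in Appendices A.3 and A.4.

**Lemma 5 (Bias and Residual).** *Assume (A1), and let $A$ have maximum degree at most $\Lambda d$. Put $I_T=\sup_{t\le T}\|\int_0^t\rho(\tau)\,d\tau\|_2$. Then*

$$
B_T(A/d,\mu)\le C(I_T+1/d),\qquad I_T\le C\big(B_T(A/d,\mu)+1/d\big),
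$$

*where $C$ depends only on $R$, $\Lambda$ and $T$.*

**Lemma 6 (Bias and Discrepancy).** *Assume (A1). Let $A$ be any simple graph, and obtain $A'$ by deleting all edges at vertices of degree larger than $2d$. Both $B_T(A/d,\mu)$ and $B_T(A'/d,\mu)$ are at most*

$$
\frac Cd\Big(1+\sup_{t\le T}\sum_\sigma\big\|\Delta(x_{\cdot,\sigma}(t))\big\|_2\Big),
$$

*where $\Delta$ is computed from $A$, and $C$ depends only on $R$ and $T$.*

To prove Theorem 1, sample $A$ by Lemma 2 with the kernel $K$ of (5). On the event of that lemma, Lemma 4 bounds the supremum in Lemma 6 by $255\sqrt2\,e^{12RT}\|\mu\|_{K_0}$. The event does not involve the model, $T$ or $\mu$. Since $\|\mu\|_{K_0}\ge1$, the theorem follows. $\blacksquare$

### 6.2. Proof of Theorem 2(i)

Suppose $M\le d$, and take

$$
K_0=\frac1M\sum_{j,s}\mu^j_{\cdot,s}(\mu^j_{\cdot,s})^{\mathsf T}.
$$

This is a kernel, and $\|\mu^j_{\cdot,s}\|_{K_0}\le\sqrt M$ by the definition of the norm. Hence $\|\mu^j\|_{K_0}\le q\sqrt M$. Choose $A$ in the event used for Theorem 1. By Lemma 6, the pruned graph $A'$ obeys the same bound as $A$.

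For the remaining statements, Lemma 3 provides a graph with $\|\Delta(f)\|_2\le C\sqrt d$ for all $f\in[-1,1]^N$. By Lemma 6, its pruned version has bias at most $Cq/\sqrt d$ for every product initial law. $\blacksquare$

### 6.3. Proof of Theorem 2(ii)

We place seeds on $m$ small classes of particles. A particle has an integer number of neighbors in each class, which forces an error of order $1/d$ per class. We then choose $m+1$ configurations in which these errors add in quadratic mean and the dynamics cannot cancel them.

Constants in this proof depend only on $q,R,\gamma,\Lambda$ and $T$. Put

$$
\psi_{kl}=r^{\rm pair}_{s_0s_2s_1}(u_k,u_l)-r^{\rm pair}_{s_0s_2s_0}(u_k,u_l).
$$

By (A3) and continuity, these numbers have a common sign. We treat the case $\gamma\le\psi_{kl}\le R$; the other case is symmetric. Set $\epsilon=\gamma/(8R)$ and $t=c_0\kappa$, where $c_0\le\min(T,\gamma/(64R^2))$ is fixed in Step 5.

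If $\min(M,\kappa d/2)<2$, then $\kappa^{5/2}\sqrt{\min(M,d)}\le2$, and the claim holds whenever $C'\ge2c$. Otherwise, let $m+1$ be the largest power of two not exceeding $\min(M,\kappa d/2)$. Then

$$
m\ge\kappa\min(M,d)/8. \tag{8}
$$

**Step 1: The classes.** Let $n=\max(1,\lfloor\epsilon N/d\rfloor)$, so that $\epsilon/2\le nd/N\le1$ and $mn\le\kappa N/2$. The numbers $\kappa_l=N^{-1}\sum_kW_{kl}(1-p_{kl})$ have average $\kappa$. Let $J$ consist of the $mn$ particles with the largest $\kappa_l$, and split it into classes $J_1,\dots,J_m$ of size $n$. Then

$$
\frac1N\sum_{k\notin J}\sum_{l\in J}p_{kl}(1-p_{kl})\ge\frac dN\sum_{l\in J}\Big(\kappa_l-\frac{mn}N\Big)\ge\frac{\epsilon\kappa m}4. \tag{9}
$$

For $\xi\in\{0,1\}^m$, let $\mu^\xi$ put the particles of $J_i$ in state $s_1$ whenever $\xi_i=1$, and all other particles in state $s_0$. Write $x^\xi_l=\mu^\xi_lP^\xi_l$ for the corresponding solution of (2).

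**Step 2: Replacing the trajectory by one that is affine in $\xi$.** Changing one coordinate of $\xi$ changes $\mu^\xi$ by at most $2n/N\le2/d$ in $\|\cdot\|_1$. By (4) and Grönwall's inequality, it changes $x^\xi(\tau)$ by at most $C/d$ in that norm, for $\tau\le T$. Since $W\le1$, equation (3) shows that every $Q_l(\tau)$ changes by at most $C/d$. By Duhamel's formula, every entry of $P^\xi_l(\tau)$ changes by at most $C\tau/d$.

Now let $\xi$ be uniform, and put $\bar P_l=\mathbb E_\xi P^\xi_l$ and $\tilde x^\xi_l=\mu^\xi_l\bar P_l$. By the Efron–Stein inequality, each entry of $P_l^\xi(\tau)$ has variance at most $Cm\tau^2/d^2$. Consequently,

$$
\mathbb E_\xi\,\delta(\xi)^2\le\frac{Cmt^4}{d^2},\qquad\text{where }\ \delta(\xi)=\int_0^t\|x^\xi(\tau)-\tilde x^\xi(\tau)\|_2\,d\tau. \tag{10}
$$

**Step 3: The configurations.** Let $(H_{ji})_{0\le i,j\le m}$ be a Hadamard matrix whose column $0$ is constant. For $\omega\in\{-1,1\}^m$, define $\xi^j_i=(1+\omega_iH_{ji})/2$. The columns of $H$ are orthogonal, so for every $\omega$ and all reals $z_0,\dots,z_m$,

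$$
\frac1{m+1}\sum_{j=0}^m\Big(z_0+\sum_{i=1}^mz_i\xi^j_i\Big)^2\ge\frac14\sum_{i=1}^mz_i^2. \tag{11}
$$

If $\omega$ is uniform, then each $\xi^j$ is uniform. By (10), we can therefore fix $\omega$ so that

$$
\frac1{m+1}\sum_j\delta(\xi^j)^2\le\frac{Cmt^4}{d^2}. \tag{12}
$$

Our configurations are the $\mu^{\xi^j}$, repeated if necessary to obtain $M$ of them. They have been chosen without reference to any graph.

**Step 4: Integrality.** Let $A$ have maximum degree at most $\Lambda d$, and put $a=A/d$ and $\tilde\rho^\xi=F^a(\tilde x^\xi)-F^w(\tilde x^\xi)$. Write $\alpha_l=e_{s_0}\bar P_l$ and $\zeta_l=(e_{s_1}-e_{s_0})\bar P_l$. Then $\tilde x^\xi_l=\alpha_l$ for $l\notin J$, and $\tilde x^\xi_l=\alpha_l+\xi_i\zeta_l$ for $l\in J_i$.

For $k\notin J$, the $s_2$ coordinate of $\int_0^t\tilde\rho^\xi_k$ is thus an affine function of $\xi$. The coefficient of $\xi_i$ is

$$
z_{ki}=\frac td\sum_{l\in J_i}(A_{kl}-p_{kl})\tilde\psi_{kl},\qquad
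\tilde\psi_{kl}=\frac1t\int_0^tV_{kl}\big(\alpha_k(\tau),\zeta_l(\tau)\big)_{s_2}\,d\tau .
$$

The exit rates in (3) are at most $2R$. Hence $|\alpha_k(\tau)-e_{s_0}|\le4R\tau$ and $|\zeta_l(\tau)-(e_{s_1}-e_{s_0})|\le8R\tau$. It follows that $|\tilde\psi_{kl}-\psi_{kl}|\le32R^2t\le\gamma/2$, so $\gamma/2\le\tilde\psi_{kl}\le2R$. We claim that

$$
|z_{ki}|\ge\frac{\gamma t}{2d}\sum_{l\in J_i}p_{kl}(1-p_{kl}). \tag{13}
$$

If $n=1$, this follows from $|A_{kl}-p_{kl}|\ge p_{kl}(1-p_{kl})$. If $k$ has no neighbor in $J_i$, all terms of $z_{ki}$ have the same sign, and (13) is immediate. In the remaining case, $n\ge2$ gives $\sum_{l\in J_i}p_{kl}\le\epsilon\le1/8$. Since $k$ has a neighbor in $J_i$, the sum defining $z_{ki}$ is at least $\gamma/2-2R\epsilon=\gamma/4$. This proves (13).

By (9), (13) and the Cauchy–Schwarz inequality,

$$
\Big(\frac1N\sum_{k\notin J}\sum_{i=1}^mz_{ki}^2\Big)^{1/2}\ge\frac1{N\sqrt m}\sum_{k\notin J}\sum_{i=1}^m|z_{ki}|\ge\frac{\gamma\epsilon\kappa t\sqrt m}{8d}. \tag{14}
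$$

**Step 5: Conclusion.** Let $\beta=\max_jB_T(a,\mu^{\xi^j})$. By Lemma 5 and (4),

$$
\Big\|\int_0^t\tilde\rho^{\xi^j}(\tau)\,d\tau\Big\|_2\le C_1(\beta+1/d)+C\,\delta(\xi^j).
$$

Take the quadratic mean over $j$. Using (11) and (14) on the left and (12) on the right, we get

$$
\frac{\gamma\epsilon\kappa t\sqrt m}{16d}\le C_1\Big(\beta+\frac1d\Big)+C_2\frac{t^2\sqrt m}d .
$$

Neither $C_1$ nor $C_2$ depends on $c_0$. Choose $c_0$ small enough that also $C_2c_0\le\gamma\epsilon/32$. The last term is then at most half of the left side, so $\beta+1/d\ge c\kappa^2\sqrt m/d$. Together with (8), this proves the claim. $\blacksquare$

### 6.4. Proof of Corollary 1

Take $W_{kl}=G(k/N,l/N)$ for $k\ne l$. Then $\kappa\to\iint G(1-G)$, and the degree restriction in Theorem 2 is vacuous.

The step function associated with (2) solves a graphon equation with discretized coefficients. These differ from the true coefficients by $O(1/N)$, except on the diagonal cells, which contribute $O(1/N)$ to each row integral. The two drifts therefore differ by $O(1/N)$ uniformly in the label. The integral version of (4) and Grönwall's inequality give

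$$
\sup_{t\le T}\ \sup_{u\in(0,1]}|x^G_u(t)-x_{\lceil Nu\rceil}(t)|\le C/N .
$$

The $\ell_1$ and Euclidean norms on $\mathbb R^q$ differ by a factor of at most $\sqrt q$. Thus $q^{-1/2}B_T-C/N\le\mathcal E\le B_T+C/N$, and Theorem 2 gives both bounds. $\blacksquare$

### 6.5. Proof of Theorem 3

Let $Z=\prod_lZ_l$, where the $Z_l\in[0,1]$ are independent. Expanding $\mathbb EZ^2=\prod_l((\mathbb EZ_l)^2+\operatorname{Var}Z_l)$ gives

$$
\operatorname{Var}Z\ge(\mathbb EZ)^2\sum_l\operatorname{Var}Z_l. \tag{15}
$$

**(i)** Fix $k$. Let $n_k$ be the number of nonzero entries in row $k$ of $a$, and put $g_k=\sum_lw_{kl}$ and $\beta_k=|\mathbb EX^a_k(1)-x_k(1)|$. Let $E_l$ be the time at which the flag of $l$ turns on. Given these times, the two sensors of $k$ are independent. Each is off at time $1$ with probability

$$
Z=\prod_lZ_l,\qquad Z_l=\exp\big(-a_{kl}(1-E_l)_+\big).
$$

Under (2), the two sensors are independent, and each is off with probability $\pi_*=e^{-g_k/e}$. Put $\pi=\mathbb EZ$. Then $|\pi-\pi_*|\le\beta_k$ and $|\mathbb EZ^2-\pi_*^2|\le\beta_k$, so $\operatorname{Var}Z\le3\beta_k$.

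Since $\mathbb P(Z_l=1)\ge1/e$, we have $\operatorname{Var}Z_l\ge(1-\mathbb EZ_l)^2/e$. Moreover $\sum_l(1-\mathbb EZ_l)\ge1-\pi$, and this sum has at most $n_k$ nonzero terms. By (15) and the Cauchy–Schwarz inequality,

$$
\pi^2(1-\pi)^2\le3e\,n_k\beta_k\le9n_k\beta_k .
$$

On the other hand, $g_k\le1$ and concavity give $\pi_*(1-\pi_*)\ge e^{-1/e}(1-e^{-1/e})g_k\ge g_k/5$. Also $|\pi-\pi_*|\le\min(1,\beta_k)\le\sqrt{\beta_k}$. Hence

$$
g_k/5\le\sqrt{\beta_k}\,(1+3\sqrt{n_k}).
$$

Averaging over $k$ and applying the Cauchy–Schwarz inequality gives $\bar g/5\le4\sqrt{d'\|\beta\|_1}$. Since $\|\beta\|_1\le B_1$, part (i) follows.

**(ii)** A sensor of $k$ is off at time $1$ with probability $Z=\prod_le^{-A_{kl}/d}$. The mean field value does not depend on $A$, so the mean squared error at $k$ is at least $\operatorname{Var}Z$. Jensen's inequality gives $\mathbb EZ\ge1/e$, and $1-e^{-1/d}\ge1/(2d)$. By (15),

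$$
\operatorname{Var}Z\ge\frac1{4e^2d^2}\sum_lp_{kl}(1-p_{kl}).
$$

The average of the right side over $k$ is $\kappa/(4e^2d)\ge\kappa/(30d)$. $\blacksquare$

## 7. Conclusion

The gap between the weighted and the random case in Allmeier and Gast (2024) has two causes. For one initial condition it comes from the independence of the edges, and dependent sampling removes it. For all initial conditions at once it comes from the weights being $0$ or $1$, and under the assumptions of Corollary 1 no unweighted graph avoids it. Theorem 2 gives the order of the bias between these extremes, for degrees ranging from a large constant to $N$.

Our results concern bounded horizons and the quadratic mean over particles. The construction is an existence result, and we make no claim about its running time. The lower bound concerns the worst family of $M$ initial conditions. It remains open to determine, up to constants, the optimal bias for each given family.

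## Appendix A. Lemmas

### A.1. Balanced Sampling (Lemma 2)

Let $\Phi=K^{1/2}$, with rows $\phi_l^{\mathsf T}$. To each pair $e=\{k,l\}$ associate the $N\times N$ matrix

$$
v_e=(e_k\phi_l^{\mathsf T}+e_l\phi_k^{\mathsf T})/\sqrt2,
$$

whose Frobenius norm is at most $1$. Order the pairs by increasing $u_k+u_l$. For every $\theta$, the matrix $Z_\theta=D_\theta\Phi/\sqrt2$ is then a prefix sum of the sequence $(A_e-p_e)v_e$.

Suppose first that every $p_e$ is a multiple of $2^{-b}$. For $j=b,\dots,1$, apply Lemma 1 to the ordered pairs whose current value is an odd multiple of $2^{-j}$. Multiply all the resulting signs by one independent fair sign, and add $2^{-j}\varepsilon_e$ to each of these values.

The values stay in $[0,1]$, keep their means, and end in $\{0,1\}$. They therefore define a sampling. The bound of Lemma 1 holds conditionally at each stage, and hence unconditionally. By the triangle inequality, every prefix sum $Z$ and every matrix $z$ of Frobenius norm $1$ satisfy

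$$
\|\langle Z,z\rangle\|_{\psi_2}\le10\sum_{j\ge1}2^{-j}=10 .
$$

For general $p$, approximate by dyadic values and take a convergent subsequence of the laws on the finite set of graphs. The means and the inequalities $\mathbb E\exp(\langle Z,z\rangle^2/100)\le2$ pass to the limit.

For unit vectors $y,h$, we obtain $\mathbb P(|y^{\mathsf T}Zh|>30\sqrt N)\le2e^{-9N}$. The unit sphere has a $1/4$-net of size at most $9^N$, and the operator norm of $Z$ is at most twice the maximum of $|y^{\mathsf T}Zh|$ over $y,h$ in the net. There are at most $N^2/2$ nonempty prefixes. So, outside an event of probability at most $N^281^Ne^{-9N}\le e^{-N}$, every $Z_\theta$ has operator norm at most $60\sqrt N$.

If $\|f\|_K<\infty$, write $f=\Phi h$ with $h$ of Euclidean norm $\|f\|_K$. Then $\|D_\theta f\|_2\le60\sqrt2\,\|f\|_K\le85\|f\|_K$ for every $\theta$. Since $D=D_2$, Minkowski's inequality gives the lemma. $\blacksquare$

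### A.2. Independent Sampling (Lemma 3)

Write $\|Z\|_{\infty\to2}=\max_{f\in\{-1,1\}^N}\|Zf\|_2$. Fix $\theta$, and let $\hat A$ keep the entries of $A$ with $k<l$ and $u_k+u_l\le\theta$. These entries are independent. Symmetrization with a matrix $\varepsilon$ of independent signs gives

$$
\mathbb E\|\hat A-\mathbb E\hat A\|^2_{\infty\to2}\le4\,\mathbb E\|\varepsilon\circ\hat A\|^2_{\infty\to2}.
$$

The row sums $n_k$ of $\hat A$ have mean and variance at most $d$. If $n_k>2d$, then $n_k^2\le4(n_k-\mathbb En_k)^2$. Such rows contribute at most $4d$ to $\mathbb E\|\varepsilon\circ\hat A\|^2_{\infty\to2}$.

Condition on $\hat A$ and fix $f$. For the other rows, the variables $Y_k=\sum_l\varepsilon_{kl}\hat A_{kl}f_l$ are independent sums of at most $2d$ fair signs. Hence $\mathbb E\exp(Y_k^2/(8d))\le\sqrt2$. By Jensen's inequality,

$$
\mathbb E\max_f\sum_kY_k^2\le8d\log\big(2^N2^{N/2}\big)\le9dN .
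$$

Thus $\mathbb E\|\hat A-\mathbb E\hat A\|^2_{\infty\to2}\le52d$. The same argument applies to the lower triangle, so $\mathbb E\|D_\theta\|_{\infty\to2}^2\le208d$. Minkowski's inequality completes the proof. $\blacksquare$

### A.3. Bias and Residual (Lemma 5)

Let $y$ solve $\dot y=F^a(y)$ with $y(0)=\mu$. We first show that

$$
\max_k|\mathbb EX^a_k(t)-y_k(t)|\le4Rt\,e^{2R\Lambda t}/d. \tag{16}
$$

An estimate of this type is due to Keliger and Ráth (2024). We include a short branching argument to obtain a constant that does not depend on $\mathcal S$.

Give each particle a Poisson clock of rate $R$, and each ordered pair $(j,l)$ a clock of rate $Ra_{jl}$. When the clock of $j$ or of $(j,l)$ rings, particle $j$ performs each corresponding transition with probability equal to its rate divided by $R$.

Explore backward in time from $(k,t)$. Start with the set $\mathcal I=\{k\}$, and add $l$ whenever a clock $(j,l)$ with $j\in\mathcal I$ rings. Compare this with the tree construction in which every such ring creates a fresh copy of $l$, with its own clocks and initial state.

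Let $z_k(t)$ be the law of the root's state in the tree, and put $c_k=R(1+\sum_la_{kl})$. Conditioning on the last ring at the root gives

$$
z_k(t)=e^{-c_kt}\mu_k+\int_0^te^{-c_k(t-\tau)}\big(c_kz_k(\tau)+F^a_k(z(\tau))\big)\,d\tau .
$$

Hence $z=y$, by uniqueness.

The two constructions can be coupled until a clock rings whose two endpoints are both already in $\mathcal I$. This happens at rate at most $R(\#\mathcal I)^2/d$. The size of $\mathcal I$ is dominated by a Yule process of rate $R\Lambda$, whose second moment is at most $2e^{2R\Lambda t}$. The coupling thus fails with probability at most $2Rt\,e^{2R\Lambda t}/d$, which proves (16).

Next,

$$
y(t)-x(t)=\int_0^t\big(F^a(y)-F^a(x)\big)\,d\tau+\int_0^t\rho\,d\tau .
$$

By (4) and Grönwall's inequality, $\sup_{t\le T}\|y-x\|_2\le CI_T$. By (4) and the triangle inequality, $I_T\le C\sup_{t\le T}\|y-x\|_2$. Combining these with (16) proves the lemma. $\blacksquare$

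### A.4. Bias and Discrepancy (Lemma 6)

Put $\Sigma=\sup_{t\le T}\sum_\sigma\|\Delta(x_{\cdot,\sigma}(t))\|_2$.

**The residual of $A$.** If $g$ is bounded by $L$ and $L$-Lipschitz, then

$$
\sum_lD_{kl}\,g(u_l)f_l=g(1)(Df)_k-\int_0^1g'(v)\,(D_{u_k+v}f)_k\,dv .
$$

The absolute value is at most $L\Delta_k(f)$. Apply this with $g=r^{\rm pair}_{ss'\sigma}(u_k,\cdot)$ and $f=x_{\cdot,\sigma}(t)$. By (A1),

$$
|\rho_k(t)|\le\frac{2R}d\sum_\sigma\Delta_k(x_{\cdot,\sigma}(t)),\qquad\text{so}\qquad\|\rho(t)\|_2\le\frac{2R\Sigma}d .
$$

**The deleted edges.** Put $\eta_k=(\deg_A(k)/d-1)_+$ and $b_k=(\deg_A(k)-\deg_{A'}(k))/d$. The row sums of $p$ are at most $d$, so $\eta_k\le\Delta_k(\mathbf 1)/d$. Since $\mathbf 1=\sum_\sigma x_{\cdot,\sigma}(0)$, we get $\|\eta\|_2\le\Sigma/d$.

Call $k$ *heavy* if $\deg_A(k)>2d$. A heavy vertex has $\eta_k>1$ and $b_k=1+\eta_k\le2\eta_k$. Every other vertex has $b_k\le2$. Each deleted edge has a heavy endpoint, so

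$$
\sum_{k\text{ not heavy}}b_k^2\le2\sum_{l\text{ heavy}}b_l\le4\sum_l\eta_l^2 .
$$

It follows that $\|b\|_2\le\sqrt8\,\|\eta\|_2\le\sqrt8\,\Sigma/d$. At particle $k$, the residuals of $A$ and $A'$ differ by at most $2Rb_k$. Lemma 5 with $\Lambda=2$ now gives the bound for $A'$.

**Returning to $A$.** Couple the systems on $A$ and $A'$ with the same initial states, and with the same clocks and update variables wherever both are defined. Let $h_k(t)$ be the probability that the two copies of $k$ have disagreed by time $t$. A first disagreement requires a ring on a deleted edge, or a ring on a common edge whose other endpoint already disagrees. Hence

$$
h_k(t)\le Rt\,b_k+R\int_0^t\sum_l\frac{A'_{kl}}d\,h_l(\tau)\,d\tau .
$$

The matrix $A'/d$ has operator norm at most $2$, so Grönwall's inequality gives $\|h(t)\|_2\le Rt\,e^{2Rt}\|b\|_2$. The two laws of particle $k$ differ by at most $2h_k(t)$ in $\ell_1$. This gives the bound for $A$. $\blacksquare$
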